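\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ci}{\mathcal{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Eigenvalues of Smooth Kernel Matrices in the Single Cluster Limit: a Short Proof, with an Application to Super-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

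\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Diab and Batenkov on the eigenvalues of a smooth kernel matrix whose nodes shrink to a point. The proof consists of a dimension count and two uses of Taylor's formula in one variable. It covers every node geometry, needs fewer derivatives than the original, and gives explicit constants. The original argument tacitly assumes that the matrix is positive semidefinite. We show that the statement is false if this assumption is simply omitted, and we prove a substitute for arbitrary kernels. As an application, we obtain two-sided bounds, uniform in the bandwidth, for all singular values of a clustered multivariate Vandermonde matrix.
\end{abstract}

\par\textbf{\textit{MSC---}} 15A18, 15A42, 47B34, 65T40

\section{Introduction}

\textbf{Super-resolution problem.} Suppose that a measure supported on $n$ points $z_1,\dots,z_n$ is to be recovered from noisy Fourier samples on the grid $\Gg_N:=\{-N,\dots,N\}^d$. The stability of this task depends on the singular values of
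\begin{equation}\label{eq:U}
U(z_1,\dots,z_n;\Gg_N):=\big[e^{\imath\langle\omega,z_j\rangle}\big]_{\omega\in\Gg_N}^{j=1,\dots,n}.
\end{equation}
When the points lie much closer together than $1/N$, the singular values separate into several scales. For $d>1$ these scales depend on the polynomial equations that the points satisfy \cite{DB,DB2,Li}.

\textbf{Kernel matrices in the flat limit.} Up to normalization, $U^*U$ is an instance of the matrix
\[
K_\epsilon:=\big[\KK(\epsilon x_i,\epsilon x_l)\big]_{i,l=1}^n,
\]
where $\KK$ is a smooth kernel and $\ci=\{x_1,\dots,x_n\}\subset\RR^d$ is fixed. The regime $\epsilon\to0$ is known as the flat limit \cite{DF}. Let $r_k$ be the dimension of the space of polynomials of degree at most $k$ restricted to $\ci$. The main theorem of Diab and Batenkov \cite[Theorem~3.1]{DB} divides the spectrum of $K_\epsilon$ into groups, the $k$-th of which consists of $t_k=r_k-r_{k-1}$ eigenvalues of size $O(\epsilon^{2k})$.

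For analytic radial kernels this is due to Schaback \cite[Theorem~6]{Sch} and to Wathen and Zhu \cite[Theorem~8]{WZ}. They combine the Courant--Fischer principle with Micchelli's lemma on powers of distance matrices \cite{Mic}. Barthelm\'e and Usevich \cite{BU} treat nonradial kernels under a full rank condition on the nodes, using a Maclaurin expansion in $2d$ variables and a QR factorization of the Vandermonde matrix. The proof in \cite{DB} removes the rank condition by carrying that expansion, with its three remainder matrices, through a pivoted QR factorization for each degree. Usevich and Barthelm\'e \cite{UB} also allow arbitrary nodes, for symmetric matrices analytic in $\epsilon$. They use Rellich's theorem, regularized inverses and Schur complements, and they obtain leading coefficients and limiting eigenvectors as well.

\textbf{Contributions.} Our main purpose is the short proof of Theorem~\ref{thm:main}, which is the theorem of \cite{DB} with explicit constants and weaker smoothness. From \cite{Sch,WZ} we keep the idea of testing $K_\epsilon$ on a vector $c$ with vanishing moments. The simplification is to pair with $c$ \emph{before} expanding, and to give each argument of the kernel its own dilation parameter. This produces a scalar function
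\[
g(u,v)=\sum_{i,l}c_ic_l\,\KK(ux_i,vx_l)
\]
that vanishes to order $k$ on both coordinate axes, so that $g(\epsilon,\epsilon)=O(\epsilon^{2k})$. All Taylor polynomials that occur are zero. Hence no matrix expansion, Wronskian, factorization or induction is needed, and neither is analyticity or Micchelli's lemma.

One correction to the statement is unavoidable. As printed, \cite[Theorem~3.1]{DB} asks only that $\KK$ be smooth, and in that generality it is false (Remark~\ref{rem:false}). Its proof bounds eigenvalues by the Courant--Fischer principle, which controls their absolute values when the matrix is positive semidefinite. This hypothesis is explicit in \cite[Lemma~3.8]{BU} and holds in all the applications in \cite{DB}. We prove the theorem under that hypothesis, with no condition on the nodes and no nondegeneracy condition on the kernel.

The same computation gives two further results, neither of which is used in the main proof. Proposition~\ref{prop:general} treats kernels that need not be symmetric or semidefinite, and decides when the orders $\epsilon^{2k}$ are attained. Theorem~\ref{thm:sr} gives the orders of all singular values of \eqref{eq:U} for a single cluster.

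\textbf{Organization of the paper.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the main proof, followed by the discussion of positivity and tightness. Section~\ref{sec:sr} deals with Vandermonde matrices.

\section{Preliminaries}\label{sec:prelim}

The notation mostly follows \cite{BU,DB}. Throughout, $\ci=\{x_1,\dots,x_n\}$ is a set of distinct points in $\RR^d$, and $\Omega\subseteq\RR^d$ is an open set containing $0$. We fix $\epsilon_0>0$ such that $ux_i\in\Omega$ for all $i$ and all $u\in[0,\epsilon_0]$.

\begin{definition}[Vandermonde ranks]
Let $V_{\le k}:=[x_i^\alpha]_{1\le i\le n}^{|\alpha|\le k}$, and put
\[
r_k:=\rank V_{\le k},\qquad r_{-1}:=0,\qquad t_k:=r_k-r_{k-1}.
\]
The \emph{discrete moment order} $m=\mu(\ci)$ is the least $k$ with $r_k=n$.
\end{definition}

Here $t_0=1$. Also $m\le n-1$, since for each node some product of $n-1$ affine functions vanishes at all the other nodes but not at that one.

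\begin{definition}[Vanishing moments]
Let $\Nn_k$ be the space of all $c\in\RR^n$ such that $\sum_ic_ip(x_i)=0$ for every polynomial $p$ of degree less than $k$.
\end{definition}

Thus $\Nn_0=\RR^n$ and $\Nn_k=\ker V_{\le k-1}^T$ for $k\ge1$. In both cases $\Nn_k$ has codimension $r_{k-1}$.

\begin{definition}[Smooth kernels]
A kernel $\KK:\Omega\times\Omega\to\RR$ is of class $\mathcal C^{(m,m)}(\Omega)$ if it has continuous derivatives $\KK^{(\alpha,\beta)}=\partial_x^\alpha\partial_y^\beta\KK$ for all $|\alpha|,|\beta|\le m$. For $u,v\in[0,\epsilon_0]$ we put
\[
K(u,v):=\big[\KK(ux_i,vx_l)\big]_{i,l=1}^n,\qquad\text{so that}\quad K_\epsilon=K(\epsilon,\epsilon).
\]
\end{definition}

For $a,b\le m$ the chain rule gives
\begin{equation}\label{eq:chain}
\partial_u^a\partial_v^b\,\KK(ux,vy)=\sum_{|\alpha|=a,\ |\beta|=b}\frac{a!\,b!}{\alpha!\,\beta!}\,\KK^{(\alpha,\beta)}(ux,vy)\,x^\alpha y^\beta .
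\end{equation}

\section{Eigenvalues of smooth kernel matrices in the flat limit}\label{sec:main}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $m=\mu(\ci)$, $\KK\in\mathcal C^{(m,m)}(\Omega)$ and $0<\epsilon\le\epsilon_0$. If $K_\epsilon$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, then for $0\le k\le m$ and $j>r_{k-1}$,
\begin{equation}\label{eq:main}
\lambda_j\le C_k\,\epsilon^{2k},\qquad C_k:=\frac1{(k!)^2}\max_{u,v\in[0,\epsilon_0]}\big\|\partial_u^k\partial_v^kK(u,v)\big\|_2 .
\end{equation}
In particular, if $K_\epsilon$ is symmetric positive semidefinite for all small $\epsilon$, then its spectrum consists of the $m+1$ groups $(\lambda_j)_{r_{k-1}<j\le r_k}$, $k=0,\dots,m$, and the $k$-th group has $t_k$ members, each of which is $O(\epsilon^{2k})$.
\end{theorem}

\begin{proof}
Orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$ span a space of dimension $j$, while $\Nn_k$ has codimension $r_{k-1}<j$. So the two spaces share a unit vector $c$. With $g(u,v):=c^TK(u,v)c$ we have
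\[
\lambda_j\le c^TK_\epsilon c=g(\epsilon,\epsilon).
\]
At $u=0$, the derivative \eqref{eq:chain} is a polynomial in $x$ of degree at most $a$. Since $c\in\Nn_k$, it follows that $\partial_u^a\partial_v^bg(0,v)=0$ whenever $a<k$. Likewise $\partial_u^a\partial_v^bg(u,0)=0$ whenever $b<k$.

Apply Taylor's formula with the Lagrange remainder of order $k$, first in $v$ and then in $u$. Both Taylor polynomials vanish, so for some $u_*,v_*\in[0,\epsilon]$,
\[
g(\epsilon,\epsilon)=\frac{\epsilon^k}{k!}\,\partial_v^kg(\epsilon,v_*)=\frac{\epsilon^{2k}}{(k!)^2}\,\partial_u^k\partial_v^kg(u_*,v_*)\le C_k\,\epsilon^{2k}.
\]
(For $k=0$ take $u_*=v_*=\epsilon$.) This is \eqref{eq:main}. In the semidefinite case we also have $\lambda_j\ge0$, which gives the last assertion.
\end{proof}

\begin{remark}
The theorem covers the classes $\mathcal C^{(\infty,\infty)}$ and $\mathcal C^{(m+1,m+1)}$ of \cite[Theorem~3.1 and Remark~3.2]{DB}. Its constants do not deteriorate near degenerate node configurations. Indeed, if $\|x_i\|_1\le R$ for all $i$ and $|\KK^{(\alpha,\beta)}|\le M$ for $|\alpha|=|\beta|=k$, then \eqref{eq:chain} gives $C_k\le nMR^{2k}/(k!)^2$.
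\end{remark}

\begin{remark}[Positivity cannot be omitted]\label{rem:false}
Take $d=1$, $\KK(x,y)=x+y$ and $\ci=\{-1,1\}$. Then $t_1=1$, but $K_\epsilon=\diag(-2\epsilon,2\epsilon)$ has no eigenvalue of size $O(\epsilon^2)$. Radial symmetry does not help. For $\KK(x,y)=(x-y)^2$ and $\ci=\{-1,0,1\}$ we have $t_2=1$, but the eigenvalues are $-4\epsilon^2$ and $(2\pm\sqrt6)\epsilon^2$, and none of them is $O(\epsilon^4)$.
\end{remark}

\subsection{Arbitrary kernels and a nondegeneracy condition}

Now let $\KK\in\mathcal C^{(m,m)}(\Omega)$ be arbitrary. For $c\in\Nn_a$ and $c'\in\Nn_b$ with $a,b\le m$, the two Taylor steps above apply to $c^TK(u,v)c'$, with order $b$ in $v$ and order $a$ in $u$. They give
\begin{equation}\label{eq:bilinear}
c^TK_\epsilon c'=\frac{\epsilon^{a+b}}{a!\,b!}\;c^T\,\partial_u^a\partial_v^bK(u_*,v_*)\,c'\qquad\text{for some }u_*,v_*\in[0,\epsilon].
\end{equation}

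\begin{definition}\label{def:H}
Put $\nu_j:=k$ for $r_{k-1}<j\le r_k$. Let $Q=[q_1\ \dots\ q_n]$ be an orthogonal matrix whose first $r_k$ columns span $\range V_{\le k}$ for every $k$, so that $q_j\in\Nn_{\nu_j}$. Define $H\in\RR^{n\times n}$ by
\[
H_{ij}:=\frac{1}{\nu_i!\,\nu_j!}\;q_i^T\,\partial_u^{\nu_i}\partial_v^{\nu_j}K(0,0)\,q_j ,
\]
and let $H_{\le k}$ be its leading $r_k\times r_k$ block.
\end{definition}

With $E:=\diag(\epsilon^{\nu_1},\dots,\epsilon^{\nu_n})$, formula \eqref{eq:bilinear} shows that
\begin{equation}\label{eq:scaled}
Q^TK_\epsilon Q=EB_\epsilon E,\qquad B_\epsilon\to H\quad(\epsilon\to0).
\end{equation}
This diagonally scaled form is known from \cite{BU,DB,UB}; in \cite{DB} the matrix $H$ is written $\tilde RW\tilde R^T$. The next proof is a variant of the use of elementary symmetric polynomials of the eigenvalues in \cite{BU}. We write $\asymp$ for two-sided bounds with positive constants, valid for all small $\epsilon$.

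\begin{proposition}\label{prop:general}
Let $\KK\in\mathcal C^{(m,m)}(\Omega)$, and order the complex eigenvalues of $K_\epsilon$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put $P_0:=1$ and $P_j:=\prod_{i\le j}\epsilon^{-2\nu_i}|\lambda_i|$. As $\epsilon\to0$, the following hold.
\begin{enumerate}
\item Every $P_j$ is bounded, and $P_{r_k}\to|\det H_{\le k}|$ for $0\le k\le m$.
\item If $k=0$ or $\det H_{\le k-1}\ne0$, then $\lambda_j=O(\epsilon^{2k})$ for $r_{k-1}<j\le r_k$.
\item We have $|\lambda_j|\asymp\epsilon^{2\nu_j}$ for all $j$ if and only if $H_{\le0},\dots,H_{\le m}$ are all invertible.
\end{enumerate}
\end{proposition}

\begin{proof}
The $j$-th compound of a matrix is the matrix of its $j\times j$ minors. By triangularization and the Cauchy--Binet formula, its eigenvalues are the products $\lambda_{i_1}\cdots\lambda_{i_j}$ with $i_1<\dots<i_j$. Hence $|\lambda_1\cdots\lambda_j|$ is the spectral radius of the $j$-th compound of $EB_\epsilon E$, whose entries are
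\[
\epsilon^{\nu(I)+\nu(J)}\det B_\epsilon[I,J],\qquad \#I=\#J=j,\qquad\nu(I):=\sum_{i\in I}\nu_i .
\]
The set $I_0=\{1,\dots,j\}$ minimizes $\nu(I)$. After division by $\epsilon^{2\nu(I_0)}$ the compound is therefore bounded, and so is its spectral radius $P_j$. If $j=r_k$, then $I_0$ is the only minimizer. The diagonal entry indexed by $I_0$ then tends to $\det H_{\le k}$, and all other entries tend to zero. Continuity of the spectral radius gives the first claim.

For $r_{k-1}<j\le r_k$, the ordering of the eigenvalues gives
\[
P_{r_{k-1}}\,\epsilon^{-2k}|\lambda_j|\le P_{r_{k-1}+1},\qquad P_{r_k}\le P_{r_k-1}\,\epsilon^{-2k}|\lambda_j| .
\]
By the first claim, the left inequality bounds $\epsilon^{-2k}|\lambda_j|$ from above when $k=0$ or $\det H_{\le k-1}\ne0$. The right inequality bounds it away from zero when $\det H_{\le k}\ne0$. Conversely, if $|\lambda_j|\asymp\epsilon^{2\nu_j}$ for all $j$, then each $P_{r_k}$ stays away from zero, so its limit is nonzero.
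\end{proof}

\begin{remark}
If $K_\epsilon$ is positive semidefinite for small $\epsilon$, then so is $H$. The condition in the third claim then reduces to $\det H\ne0$, which is the condition in \cite[Corollary~3.5]{DB}. For indefinite kernels the smaller blocks matter: the first example of Remark~\ref{rem:false} has $\det H=-4$ and $H_{\le0}=0$.
\end{remark}

\section{Vandermonde matrices in the super-resolution regime}\label{sec:sr}

We return to \eqref{eq:U}, with the clustered nodes $z_j=\Delta x_j$. In \cite[Theorem~5.3]{DB} and \cite[Theorem~1]{DB2}, the scaling of the singular values is stated for $N\Delta$ in an interval bounded away from zero, and for $N$ beyond a threshold that depends on this interval. The estimates above involve the kernel only through finitely many derivatives, so we can let $N\Delta\to0$ uniformly in $N$.

\begin{theorem}\label{thm:sr}
There are $c_1,c_2,\epsilon_1>0$, depending only on $\ci$, with the following property. If $N\ge\max\{1,m/2\}$ and $0<N\Delta\le\epsilon_1$, then the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $U=U(\Delta x_1,\dots,\Delta x_n;\Gg_N)$ satisfy
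\[
c_1(N\Delta)^{\nu_j}\le(2N+1)^{-d/2}\sigma_j\le c_2(N\Delta)^{\nu_j},\qquad j=1,\dots,n.
\]
\end{theorem}

\begin{proof}
Let $\avg_N$ denote the average over $\xi\in N^{-1}\Gg_N\subset[-1,1]^d$. Put $\epsilon:=N\Delta$ and
\[
\KK(x,y):=\avg_N e^{\imath\langle\xi,x-y\rangle}.
\]
This kernel is real and symmetric, and $K_\epsilon=(2N+1)^{-d}U^*U$. We take $\Omega=\RR^d$ and $\epsilon_0=1$. Every partial derivative of $\KK$ has modulus at most $1$, whatever $N$ is. So Theorem~\ref{thm:main} gives the upper bound, and \eqref{eq:bilinear} gives $B_\epsilon=H+O(\epsilon)$ uniformly in $N$. By Definition~\ref{def:H},
\[
H_{ij}=\avg_N\big(p_i\,\overline{p_j}\big),\qquad p_j(\xi):=\frac{\imath^{\nu_j}}{\nu_j!}\sum_{l=1}^n(q_j)_l\,\langle\xi,x_l\rangle^{\nu_j}.
\]
(These polynomials come from the least interpolation space of de Boor and Ron \cite{dBR}.)

We claim that the $p_j$ are linearly independent. Each is $\imath^{\nu_j}$ times a real homogeneous polynomial, so it suffices to consider a real combination $c$ of the $q_j$ with $\nu_j=k$ for which $\sum_lc_l\langle\xi,x_l\rangle^k\equiv0$. Comparing coefficients gives $\sum_lc_lx_l^\alpha=0$ for $|\alpha|=k$. Since also $c\in\Nn_k$, we get $V_{\le k}^Tc=0$. But $c\in\range V_{\le k}$, so $c=0$, which proves the claim.

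A nonzero polynomial of degree at most $m\le2N$ cannot vanish on a product grid with $2N+1$ points per side. Hence the Gram matrix $H$ is positive definite for each admissible $N$. As $N\to\infty$ it converges to the Gram matrix of the $p_j$ in $L^2([-1,1]^d,2^{-d}d\xi)$, which is also positive definite. So $H\succeq2\gamma I$ for some $\gamma>0$ independent of $N$.

Choose $\epsilon_1\le1$, independent of $N$, so that $B_\epsilon\succeq\gamma I$ for $\epsilon\le\epsilon_1$. Then \eqref{eq:scaled} gives $Q^TK_\epsilon Q\succeq\gamma E^2$. By monotonicity of eigenvalues, $\lambda_j(K_\epsilon)\ge\gamma\epsilon^{2\nu_j}$, which is the lower bound.
\end{proof}

\begin{remark}
The condition $2N\ge m$ cannot be weakened in general. For nodes on a coordinate axis we have $m=n-1$ and $\rank U\le2N+1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BU} S.~Barthelm\'e and K.~Usevich, Spectral properties of kernel matrices in the flat limit, \emph{SIAM J. Matrix Anal. Appl.} 42 (2021), 17--57. arXiv:1910.14067.

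\bibitem{dBR} C.~de Boor and A.~Ron, On multivariate polynomial interpolation, \emph{Constr. Approx.} 6 (1990), 287--302.

\bibitem{DB} N.~Diab and D.~Batenkov, Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution, arXiv:2407.10600. Numbering follows the revised version; its Theorem~3.1 is Theorem~1 of the first version.

\bibitem{DB2} N.~Diab and D.~Batenkov, Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem, arXiv:2610.24670 (2026).

\bibitem{DF} T.~A.~Driscoll and B.~Fornberg, Interpolation in the limit of increasingly flat radial basis functions, \emph{Comput. Math. Appl.} 43 (2002), 413--422.

\bibitem{Li} W.~Li, Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry, arXiv:2407.10313 (2024).

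\bibitem{Mic} C.~A.~Micchelli, Interpolation of scattered data: distance matrices and conditionally positive definite functions, \emph{Constr. Approx.} 2 (1986), 11--22.

\bibitem{Sch} R.~Schaback, Multivariate interpolation by polynomials and radial basis functions, \emph{Constr. Approx.} 21 (2005), 293--317.

\bibitem{UB} K.~Usevich and S.~Barthelm\'e, Computing asymptotic eigenvectors and eigenvalues of perturbed symmetric matrices, arXiv:2407.17047 (2024).

\bibitem{WZ} A.~J.~Wathen and S.~Zhu, On spectral distribution of kernel matrices related to radial basis functions, \emph{Numer. Algorithms} 70 (2015), 709--726.

\end{thebibliography}
\end{document}
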